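# Low-energy variance of nonequilibrium importance sampling for the density of states and Bayes factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator of Rotskoff and Vanden-Eijnden computes the volume of phase space below an energy $E$ from the time that damped trajectories take to reach it. We ask how many trajectories it needs as $E$ approaches the ground state energy, which in Bayesian inference corresponds to large data sets. We consider confining real analytic potentials at fixed dimension and friction. When the ground state energy is the only critical value in the sampled range and the damping is not critical, we find the exact order of the relative second moment. It is bounded if the global minima are nondegenerate and underdamped. If one of them is degenerate, it is as large as for direct sampling of configuration space. Without those two restrictions, we show that almost every trajectory charges at least the BIC penalty, and so underestimates the evidence of a singular model by a power of the sample size. For Morse–Bott minima, halving a subcritical friction in the flat directions restores a bounded relative variance. At a unique minimum, every smooth descent dynamics that converges to it exponentially returns an exponent read from a Newton polyhedron. We exhibit a single-well polynomial in three variables for which all these exponents are wrong.

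## 1. Introduction

Nonequilibrium importance sampling computes averages by transporting samples along a flow
$$\dot X(t,x)=b(X(t,x)),\qquad X(0,x)=x,\tag{1.1}$$
and reweighting them by its Jacobian. Rotskoff and Vanden-Eijnden [1] took for $b$ a Hamiltonian vector field with friction, and obtained an unbiased estimator of the volume $V(E)$ of phase space below energy $E$. Like annealed importance sampling [2] and nested sampling [3], the method is meant for low energies that direct sampling does not reach. A damped trajectory can reach such energies quickly, and the same trajectory serves for every $E$. The estimate is accurate, however, only if typical trajectories pass through the part of the low-energy region that carries its volume.

The variance never exceeds that of direct sampling in phase space, and it is argued in [1] that it vanishes for a single well as the friction tends to zero. Thin et al. [4] developed a discrete-time version, with error bounds in terms of a second moment of the weights. Cao and Vanden-Eijnden [5] showed, under a Morse condition, that a flow obtained from a Poisson equation has zero variance for one given target. These results do not say how the variance of a fixed flow grows as the target concentrates.

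Here we study this growth for analytic potentials. It is governed by the distinction between regular and singular models in statistical learning theory [6]. We compute it for the dynamics of [1] when there are no intermediate critical values and the damping is not critical (Section 4), and draw the consequences for Bayes factors (Section 5). We then ask whether another flow can do better. A change of friction suffices when the minima form nondegenerate manifolds (Section 6). For isolated minima, we find an obstruction that applies to all smooth, exponentially convergent descent dynamics (Section 7). It is the failure of adapted coordinates, discovered by Varchenko [7] in the study of oscillatory integrals.

## 2. Nonequilibrium estimators

Let $H\ge0$ be an energy function, $\Omega_E=\{H<E\}$ and $V(E)=|\Omega_E|$. Let $\Omega$ be a bounded open set that is forward invariant under (1.1). Unless stated otherwise, $\Omega=\Omega_{E_{\max}}$. We write $\langle\cdot\rangle$ and $\Pr$ for the uniform average and probability on $\Omega$, and $\langle\cdot\rangle_E$ for the uniform average on $\Omega_E$.

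Let $\tau^-(x)\le 0$ be the time at which the trajectory through $x$ entered $\Omega$, and let $J(t,x)=\exp\int_0^t\nabla\cdot b(X(s,x))\,ds$. The basic identity of [1] states that, for bounded measurable $\phi$,
$$\langle\phi\rangle=\left\langle\frac{\int_{\tau^-}^\infty\phi(X(t))J(t)\,dt}{\int_{\tau^-}^\infty J(t)\,dt}\right\rangle,\tag{2.1}$$
provided the time integrals converge. One trajectory therefore gives the estimator
$$W_E=\frac{\int_{\tau^-}^\infty \mathbf 1_{\Omega_E}(X(t))J(t)\,dt}{\int_{\tau^-}^\infty J(t)\,dt},\qquad\langle W_E\rangle=\frac{V(E)}{|\Omega|}.\tag{2.2}$$
An average over $N$ independent trajectories has relative variance $(R(E)-1)/N$, where
$$R(E)=\langle W_E^2\rangle/\langle W_E\rangle^2 .$$

Since $W_E$ is constant along trajectories, (2.1) with $\phi=\mathbf 1_{\Omega_E}f(W_E)$ gives, for bounded measurable $f$,
$$\langle W_Ef(W_E)\rangle=\langle W_E\rangle\,\langle f(W_E)\rangle_E,\qquad\text{so that}\qquad R(E)=\frac{\langle W_E\rangle_E}{\langle W_E\rangle}.\tag{2.3}$$
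The variance is thus determined by the trajectories that ascend from typical points of $\Omega_E$.

## 3. Density of states near the ground state

In Sections 3–6, $x=(q,p)\in\mathbb R^{2d}$ and $H=\frac12|p|^2+U(q)$. **Throughout these sections $U$ is real analytic on $\mathbb R^d$, $\min U=0$, and $\{U\le E_{\max}\}$ is compact.** Positive constants $c,C$ may depend on $U$, $E_{\max}$ and the dynamics, but not on $E$. We write $f\asymp g$ if $cg\le f\le Cg$ in the limit under consideration.

Let $M=\{U=0\}$ and $v(E)=|\{U<E\}|$. By resolution of singularities [6], there are a rational $\lambda>0$, called the learning coefficient, and an integer $m\ge1$ such that
$$v(E)\asymp E^\lambda(\log 1/E)^{m-1},\qquad\text{hence}\qquad V(E)\asymp E^{d/2}v(E),\qquad E\to0.\tag{3.1}$$
Let $\omega^2$, with $\omega\ge0$, be the smallest eigenvalue of $\nabla^2U$ on $M$.

- We call $U$ *regular* if $\omega>0$. Then $M$ is finite, $\lambda=d/2$ and $m=1$.
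- We call $U$ *singular* if $\omega=0$. Then $\lambda\le d/2-1/6$. Indeed, if $e$ is a null vector of $\nabla^2U(z)$ with $z\in M$, then $U(z+u+se)\le C(|u|^2+|s|^3)$ for small $s$ and $u\perp e$.

The dynamics of [1] is
$$\dot q=p,\qquad\dot p=-\nabla U(q)-\gamma p,\qquad\gamma>0.\tag{3.2}$$
It has $\dot H=-\gamma|p|^2$ and $J=e^{-d\gamma t}$. Since $|X(t,\Omega)|\to0$, the time $\tau^-$ is finite almost everywhere, and we discard the remaining null set. With $\tau^E=\inf\{t:H(X(t))<E\}$, which may be $+\infty$, the estimator becomes
$$W_E=e^{-d\gamma(\tau^E-\tau^-)}.\tag{3.3}$$

## 4. Variance estimation in the small $E$ limit

Define
$$\kappa=\frac\gamma2+\sqrt{\max\{\gamma^2/4-\omega^2,\,0\}},\qquad\alpha=\frac{d\gamma}{2\kappa}.$$
The number $\kappa$ is the fastest contraction rate of (3.2) at a global minimum. In optimization one studies the slowest rate [8]. Our first main result shows that the variance is set by the fastest.

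**Theorem 1.** *Consider (3.2) with fixed $\gamma\ne2\omega$.*

*(i) Every trajectory satisfies $W_E\le CE^\alpha$. Hence $R(E)\le CE^\alpha/V(E)$.*

*(ii) If $U$ has no critical value in $(0,E_{\max}]$, then $R(E)\asymp E^\alpha/V(E)$ as $E\to0$. That is,*
$$R(E)\asymp\begin{cases}1&U\text{ regular},\ \gamma<2\omega,\\ E^{-d(1-\gamma/(2\kappa))}&U\text{ regular},\ \gamma>2\omega,\\ 1/v(E)&U\text{ singular, any }\gamma>0.\end{cases}\tag{4.1}$$

*(iii) Under the hypothesis of (ii), let $U$ be singular and $N=o(1/v(E))$. Then the average of $W_E$ over $N$ trajectories, divided by its mean, tends to zero in probability.*

The proof is in Appendix A. The hypothesis of (ii) means that there are no local minima or saddles to delay the descent. An analytic function has finitely many critical values on a compact set, so the hypothesis holds whenever $E_{\max}$ is small enough.

To interpret the last line of (4.1), draw $q$ uniformly from $\{U<E_{\max}\}$ and integrate out the momenta exactly. The resulting estimator of $V(E)$ is proportional to $(E-U(q))_+^{d/2}$, and its relative second moment is also of order $1/v(E)$. For a singular potential as in (ii), the trajectories therefore gain at most a constant factor over this direct estimator.

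The mechanism is as follows. Along an ascent, the energy of an oscillating mode grows like $e^{\gamma s}$, whereas that of a flat mode grows like $e^{2\gamma s}$. One flat direction is enough to expel a typical point of $\Omega_E$ in half the usual time, and (3.3) then gives it a weight of order $E^{d/2}$ instead of $E^d$.

When the flat direction comes from a symmetry, lowering the friction does not help.

**Proposition 2.** *Let $\Xi$ be an antisymmetric matrix with $\Xi q\cdot\nabla U(q)=0$ for all $q$, and $\Xi z\ne0$ for all $z\in M$. Then $R(E)\asymp1/v(E)$ as $E\to0$, uniformly in $\gamma\in(0,\infty)$. Other critical points are allowed.*

For example, $U=(|q|^2-1)^2$ on $\mathbb R^2$ has connected sublevel sets, and yet $R(E)\asymp E^{-1/2}$ uniformly in $\gamma$. The zero-variance limit described in [1] thus needs an assumption, such as ergodicity, beyond the absence of branching in the disconnectivity graph.

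## 5. Bayes factors

Consider the likelihood $e^{-\beta U}$ with a uniform prior on $\{U<E_{\max}\}$. Here $U$ is the loss per observation and $\beta$ plays the role of the sample size. We keep $U$ and $\gamma$ fixed, and do not model fluctuations of $U$ with the data. Up to the normalization of the prior and an exponentially small error, the evidence is
$$Z(\beta)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int_\Omega e^{-\beta H}dx\asymp v(1/\beta)\asymp\beta^{-\lambda}(\log\beta)^{m-1}.$$
Setting $W_E=1$ for $E\ge E_{\max}$, one trajectory gives the unbiased estimator
$$\hat Z(\beta)=\Big(\frac\beta{2\pi}\Big)^{d/2}|\Omega|\int_0^\infty\beta e^{-\beta E}W_E\,dE.\tag{5.1}$$

**Corollary 3.** *Let $\beta\to\infty$. If $U$ is regular and $\gamma<2\omega$, then $\hat Z\le CZ$ on every trajectory. If $U$ is singular and has no critical value in $(0,E_{\max}]$, then $\langle\hat Z^2\rangle/Z^2\asymp1/Z$, the same order as for averaging the likelihood over samples from the prior.*

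Indeed, Theorem 1(i) gives $\hat Z\le C\beta^{d/2-\alpha}$, which yields both upper bounds. Since $W_E$ increases with $E$, we also have $\hat Z\ge c\beta^{d/2}W_{1/\beta}$, and the lower bound follows from (4.1). For samples from the prior the ratio is of order $Z(2\beta)/Z(\beta)^2\asymp1/Z$.

Our second main result describes what is seen with a fixed number of trajectories. It allows arbitrary local minima and saddles, and any friction.

**Theorem 4.** *For every fixed $\gamma>0$ and almost every $x\in\Omega$, the dynamics (3.2) gives $W_E(x)\le E^{d-o(1)}$ as $E\to0$. Consequently*
$$\liminf_{\beta\to\infty}\frac{-\log\hat Z(\beta)}{\log\beta}\ge\frac d2 .\tag{5.2}$$

The proof is in Appendix B. The penalty $\frac d2\log\beta$ is that of Schwarz's criterion, BIC [9], while the true penalty is $\lambda\log\beta$. It is well known that BIC penalizes singular models too much [6], and avoiding this error is one reason to compute the evidence numerically. By (5.2), any fixed number of trajectories makes at least the same error, although the estimator is unbiased. The evidence of a singular model is underestimated by a factor of at least $\beta^{d/2-\lambda-o(1)}$.

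## 6. Friction adapted to the flat directions

The mechanism of Section 4 suggests halving the friction on the flat modes, so that all modes lose energy at the same rate.

Suppose that the global minima are *Morse–Bott*: $M$ is a finite disjoint union of compact connected manifolds, and $\ker\nabla^2U(z)=T_zM$ on $M$. Let $\omega_+^2$ be the smallest nonzero eigenvalue of $\nabla^2U$ on $M$. Choose a smooth $g:\mathbb R\to[\frac12,1]$ equal to $\frac12$ near $0$ and to $1$ on a neighborhood of $[\omega_+^2,\infty)$. Replace (3.2) by
$$\dot q=p,\qquad\dot p=-\nabla U(q)-\Gamma(q)p,\qquad\Gamma(q)=\gamma\,g(\nabla^2U(q)).\tag{6.1}$$
The Jacobian is now $J(t)=\exp(-\int_0^t\operatorname{tr}\Gamma\,ds)$.

**Theorem 5.** *If the global minima are Morse–Bott and $\gamma<2\omega_+$, the estimator (2.2) for (6.1) satisfies $W_E\le C\langle W_E\rangle$ on every trajectory, for all $0<E<E_{\max}$. In particular $R(E)$ is bounded. Other critical points are allowed.*

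The proof is in Appendix C. By (5.1), the evidence also has bounded relative variance. Since $W_E\le2e^{-d\gamma(\tau^E-\tau^-)/2}$, trajectories can be stopped after a time $C\log(1/E)$ with vanishing relative bias. The dynamics requires the Hessian and a lower bound on $\omega_+$, but neither the location nor the dimension of $M$. Hessian-dependent damping has been used before, for a different purpose, in optimization [10].

## 7. General descent dynamics

We now allow other flows, with or without momenta. Let $H$ be real analytic on $\mathbb R^n$, with $H(0)=0$, $H>0$ elsewhere, and $\{H\le E_{\max}\}$ compact. As in (3.1), $V(E)=E^{\Lambda+o(1)}$ for some $\Lambda>0$.

Take $C^\infty$ coordinates $y$ centered at $0$ and weights $w_1,\dots,w_n>0$, and put $|w|=\sum_i w_i$. Give the monomial $y_1^{j_1}\cdots y_n^{j_n}$ the degree $\sum_i w_ij_i$, and let $\nu(f)$ be the lowest degree in the Taylor series of $f$. We call $|w|/\nu(H)$ a *Newton ratio* of $H$. It corresponds to a supporting hyperplane of the Newton polyhedron in these coordinates [7, 11]. Every Newton ratio is at least $\Lambda$, because $\Omega_E$ contains a box with sides $cE^{w_i/\nu(H)}$.

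We call $b$ a *smooth exponential descent* if:

- $b$ is $C^\infty$ and $b\cdot\nabla H\le0$;
- every trajectory in $\{H\le E_{\max}\}$ converges to $0$;
- all eigenvalues of $Db(0)$ have negative real part.

Such a flow reaches energy $E$ in time $O(\log 1/E)$. Our third main result identifies what its trajectories measure.

**Theorem 6.** *(i) For every smooth exponential descent $b$ there is a Newton ratio $\Lambda_b$ of $H$ such that $W_E=E^{\Lambda_b+o(1)}$ on almost every trajectory. Moreover, for each $\varepsilon>0$ there is $c>0$ such that, for small $E$,*
$$\Pr\big(W_E>E^{\Lambda_b-\varepsilon}\big)\le E^c.\tag{7.1}$$

*(ii) Conversely, each Newton ratio is the almost sure exponent of $W_E$ for the flow $\dot y_i=-w_iy_i$, with $\Omega$ a small coordinate cube. This flow need not decrease $H$ monotonically.*

The proof is in Appendix D. If $\Lambda_b>\Lambda$, then (7.1) and a union bound show that $E^{-o(1)}$ trajectories cannot recover even the leading order of $\log V(E)$.

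For $n=2$ there are always *adapted* analytic coordinates, in which the Newton polygon meets the diagonal at $(1/\Lambda,1/\Lambda)$ [7, 12]. The polygon meets both axes because the zero is isolated, so a supporting line at that point has positive weights. Hence $\Lambda$ is a Newton ratio, and by (ii) some smooth flow gives the correct exponent from one trajectory. Varchenko showed that adapted coordinates need not exist in three variables [7]; see also [13]. The following example is of his type.

**Corollary 7.** *Let*
$$U(q)=Q(q)^2+|q|^6,\qquad Q(q)=q_1^2+q_2^2-q_3^2,\qquad q\in\mathbb R^3,$$
*and $H=U(q)+\frac12|p|^2$ with $p\in\mathbb R^k$, $k\ge0$. The origin is the only critical point, and $V(E)\asymp E^{k/2+2/3}$. Every smooth exponential descent has $\Lambda_b\ge k/2+3/4$.*

Smoothness at the minimum is essential here. For $k=0$, the field
$$b(q)=-\frac q6-\frac{Q\,\nabla Q}{24|q|^2}\tag{7.2}$$
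is Lipschitz, is smooth away from $0$, and decreases $U$ exponentially. It gives $W_E=E^{2/3+o(1)}$ on almost every trajectory. This and Corollary 7 are proved in Appendix E.

## 8. Conclusions

At low energy, the accuracy of the estimator depends on whether the flow contracts phase space in the same proportions as the sublevel sets of the energy. Scalar friction does so at underdamped nondegenerate minima. For singular potentials it does not, and typical trajectories miss almost all of the volume. A friction tensor corrects this for Morse–Bott minima. For some isolated singularities no smooth exponential descent does, although in our example a Lipschitz one succeeds.

Our results concern the limit $E\to0$ for a fixed dynamics, and we have not tracked the dependence of the constants on the dimension. A friction that decreases with $E$ is covered only by Proposition 2. We have not determined the exact order of $R(E)$ at critical damping, nor for general potentials with intermediate critical values.

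## Appendix A. Derivation of Theorem 1 and Proposition 2

Let $K=M\times\{0\}$. Since $U$ is nonnegative and $C^2$, we have $|\nabla U|^2\le CU$ on compact sets. Together with the Łojasiewicz inequality [14], this gives $C_1,C_2,a>0$ such that
$$|b(x)|\le C_1H(x)^{1/2},\qquad\operatorname{dist}(x,K)\le C_2H(x)^a\qquad\text{on }\{H\le E_{\max}\}.\tag{A.1}$$
A point of $\Omega_E$ may be much farther than $\sqrt E$ from $K$, but its velocity is always $O(\sqrt E)$. We therefore linearize the equation for the velocity.

**Lemma 8.** *Let $b$ be $C^2$ near $K$. Suppose that $B_\zeta=-Db(\zeta)$ satisfies $\|e^{sB_\zeta}\|\le Ae^{\kappa s}$ for all $\zeta\in K$ and $s\ge0$, where $\kappa>0$. Then there are $c_0,C_0>0$ with the following property. Suppose that $\zeta\in K$, $|x-\zeta|\le\eta$, $|b(x)|\le r$ and $0<r\le\delta$. Put*
$$S=\kappa^{-1}\log(\delta/r),\qquad\theta=\delta+\eta(1+S).$$
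*If $\theta\le c_0$, then for $0\le s\le S$ the velocity $Y(s)=b(X(-s,x))$ satisfies*
$$|Y(s)|\le2Are^{\kappa s},\qquad|X(-s,x)-x|\le\frac{2A}\kappa re^{\kappa s},\qquad|Y(s)-e^{sB_\zeta}Y(0)|\le C_0\theta re^{\kappa s}.$$

*Proof.* We have $Y'=(B_\zeta+\Delta(s))Y$, with $\|\Delta(s)\|\le C|X(-s,x)-\zeta|$ as long as this distance is small. On an interval $[0,s]\subset[0,S]$ where the first bound holds, the second follows by integration. The distance is then at most $C\theta$, and
$$\int_0^s\|\Delta\|\le C(\eta S+2A\delta/\kappa^2)\le C\theta.$$
Duhamel's formula gives
$$|Y(s)-e^{sB_\zeta}Y(0)|\le2A^2re^{\kappa s}\int_0^s\|\Delta\|,$$
which is the third bound. If $C_0c_0<A$, the third bound makes the first strict. By continuity all three hold up to $s=S$. ∎

**The linearized flow.** For (3.2), diagonalizing the Hessian splits $B_\zeta$ into blocks
$$B=\begin{pmatrix}0&-1\\h&\gamma\end{pmatrix},\qquad\omega^2\le h\le C.$$
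With $\sigma^2=\gamma^2/4-h$ we have $(B-\gamma/2)^2=\sigma^2I$, so
$$e^{sB}=e^{\gamma s/2}\Big(\cosh(\sigma s)\,I+\frac{\sinh\sigma s}\sigma\,(B-\gamma/2)\Big).\tag{A.2}$$
If $\gamma<2\omega$, then $\sigma$ is imaginary and bounded away from zero. If $\gamma>2\omega$, then $\sigma^2\le\sigma_*^2$ with $\sigma_*=\kappa-\gamma/2>0$, and both scalar coefficients are bounded in modulus by their values at $\sigma_*$. In both cases the hypothesis of Lemma 8 holds.

For $H(x)\le E$, we apply the lemma with $r=C_1\sqrt E$, $\eta=C_2E^a$ and a small fixed $\delta$. As $E\to0$,
$$S=\frac1{2\kappa}\log\frac1E+O(1),\qquad\theta=\delta+o(1).\tag{A.3}$$
Up to time $S$ the ascent stays within $C\theta$ of $K$, and therefore inside $\Omega$.

**Proof of (i).** If $\tau^E=\infty$, then $W_E=0$. Otherwise, apply the preceding paragraph to the point $X(\tau^E)$. For small $E$ this gives $\tau^E-\tau^-\ge S$, so $W_E\le e^{-d\gamma S}\le CE^\alpha$. For the remaining $E$, use $W_E\le1$. The bound on $R$ follows from (2.3).

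**Proof of (ii).** If $\gamma<2\omega$, the lower bound is just $R\ge1$. Let $\gamma>2\omega$, which includes the singular case.

Let $K_*$ be the compact set of $(z,0)\in K$ for which $\omega^2$ is an eigenvalue of $\nabla^2U(z)$. Let $G_E$ be the set of points of $\Omega_E$ within distance $\eta$ of $K_*$. In the regular case $|G_E|\ge cE^d\ge cV(E)$. In the singular case $K\setminus K_*$ consists of nondegenerate minima. They are finite in number, since a compact analytic set has finitely many components [14]. By (A.1) and (3.1), in that case
$$|\Omega_E\setminus G_E|=O(E^d)=o(V(E)).\tag{A.4}$$

For $x=(q,p)\in G_E$, choose a nearest point $\zeta=(z,0)\in K_*$ and a unit vector $e$ with $\nabla^2U(z)e=\omega^2e$, both as measurable functions of $q$ alone. Define
$$\ell(Y)=(\gamma-\kappa)\,e\cdot Y_q+e\cdot Y_p .$$
Since $\kappa(\gamma-\kappa)=\omega^2$,
$$\ell(B_\zeta Y)=\kappa\,\ell(Y),\qquad\ell(b(x))=-\kappa\,e\cdot p-e\cdot\nabla U(q).$$
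Let $G_{E,\varepsilon}$ be the subset of $G_E$ on which $|\ell(b(x))|\ge\varepsilon\sqrt E$. For each $q$, the excluded momenta lie in a slab of width $2\varepsilon\sqrt E/\kappa$ inside a ball of radius $\sqrt{2E}$. Hence
$$|G_E\setminus G_{E,\varepsilon}|\le C\varepsilon E^{d/2}v(E)\le C\varepsilon V(E).\tag{A.5}$$

For $x\in G_{E,\varepsilon}$, Lemma 8 gives
$$|\ell(Y(S))|\ge\delta\,(\varepsilon/C_1-C\theta).$$
Choose $\delta$ small in terms of $\varepsilon$, and then $E$ small. The point $X(-S,x)$ then lies in a compact set
$$\{H\le E_{\max},\ |b|\ge c(\varepsilon)\}$$
that does not depend on $E$.

Every backward orbit starting in this set leaves $\{H\le E_{\max}\}$. Otherwise its limit set would be a compact invariant set on which $H$ is a constant in $(0,E_{\max}]$. On that set $p=0$ and $\nabla U=0$, contrary to the hypothesis. By compactness and continuity of the flow, the exit times are bounded by some $T(\varepsilon)$. Since $\tau^E\le0$ on $\Omega_E$,
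$$W_E\ge e^{-d\gamma(S+T(\varepsilon))}\ge c_\varepsilon E^\alpha\qquad\text{on }G_{E,\varepsilon}.\tag{A.6}$$
For a small fixed $\varepsilon$, (A.5) gives $|G_{E,\varepsilon}|\ge cV(E)$. Thus $\langle W_E\rangle_E\ge cE^\alpha$, and (2.3) completes the proof.

**Proof of (iii).** We use the truncation argument of Chatterjee and Diaconis [15]. Put $u=c_\varepsilon E^{d/2}$. Markov's inequality gives
$$\Pr(W_E\ge u)\le C(\varepsilon)v(E).$$
With probability tending to one, none of the $N$ weights reaches $u$. By (2.3) and (A.4)–(A.6),
$$\langle W_E\mathbf 1_{W_E<u}\rangle\le(C\varepsilon+o(1))\langle W_E\rangle,$$
with $C$ independent of $\varepsilon$. The sample average therefore exceeds $\sqrt\varepsilon\,\langle W_E\rangle$ with probability at most $C\sqrt\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, (iii) follows. ∎

**Proof of Proposition 2.** For every $\gamma$, the inequality $\dot H\ge-2\gamma H$ gives $W_E\le(E/E_{\max})^{d/2}$. This is the upper bound.

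The angular momentum $L=p\cdot\Xi q$ satisfies $\dot L=-\gamma L$. Let $L_{\max}=\sup_\Omega|L|$. For $x\in\Omega_E$ we have $|L(x)|e^{\gamma|\tau^-|}\le L_{\max}$, so
$$W_E(x)\ge(|L(x)|/L_{\max})^d.$$
For small $E$, $|\Xi q|\ge c$ on $\{U<E\}$. The points with $U<E/2$, $|p|<\sqrt E$ and $|L|\ge\frac12|\Xi q|\sqrt E$ lie in $\Omega_E$, and they have volume at least $cE^{d/2}v(E/2)\ge cV(E)$. Hence $\langle W_E\rangle_E\ge cE^{d/2}$ with $c$ independent of $\gamma$, and (2.3) applies. ∎

## Appendix B. Derivation of Theorem 4

We use two known results.

- For analytic $U$, every bounded forward trajectory of (3.2) converges to an equilibrium [16].
- If $\dot Y=A(t)Y$ with $A$ continuous, $A(t)\to A_\infty$ and $Y\not\equiv0$, then $t^{-1}\log|Y(t)|$ converges to the real part of an eigenvalue of $A_\infty$. This is Perron's theorem [17, Ch. IV].

Call $x\in\Omega\setminus K$ *fast* if $\liminf_{t\to\infty}t^{-1}\log H(X(t,x))<-\gamma$. If $x\in\Omega\setminus K$ is not fast, then for each $\varepsilon>0$ we have $H(X(t,x))\ge c(x,\varepsilon)e^{-(\gamma+\varepsilon)t}$ for all $t\ge0$. By (3.3),
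$$W_E(x)\le C(x,\varepsilon)E^{d\gamma/(\gamma+\varepsilon)},$$
and (5.1) then gives (5.2). The set $M$ is null in $\mathbb R^d$ by analyticity, so it remains to show that the fast points form a null set.

A fast trajectory converges to some $\zeta\in K$. Its velocity solves $\dot Y=Db(X(t))Y$. By (A.1) and Perron's theorem, $\lim t^{-1}\log|Y(t)|<-\gamma/2$. Integrating the velocity, we find a rational $\mu>\gamma/2$ such that
$$\|X(\cdot,x)-\zeta\|_\mu<\infty,\qquad\text{where }\|u\|_\mu=\sup_{t\ge0}e^{\mu t}|u(t)|.$$
We may choose $\mu$ so that $\zeta$ belongs to the set $K_\mu$ of points of $K$ at which $Db$ has no eigenvalue of real part $-\mu$.

Fix $\mu$ and $\zeta_0\in K_\mu$, and let $O$ be the open ball of radius $\rho$ around $\zeta_0$. Let $F$ be the set of $x$ whose forward orbit stays in $O$ and satisfies $\|X(\cdot,x)-\zeta\|_\mu<\infty$ for some $\zeta\in K\cap O$. We show that $F$ is null when $\rho$ is small. This suffices: countably many such balls cover each $K_\mu$, every fast trajectory lies in one of the corresponding sets $F$ at some integer time, and the time-$t$ maps are local diffeomorphisms.

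Let $D=Db(\zeta_0)$, and let $\Pi$ be its spectral projection onto the eigenvalues of real part less than $-\mu$. The blocks in Appendix A show that the eigenvalues of $D$ come in pairs with sum $-\gamma$, a special case of Dressler's pairing rule [18]. Since $\mu>\gamma/2$, the rank of $\Pi$ is at most $d$.

If $\dot u=Du+f$ with $\|u\|_\mu$ and $\|f\|_\mu$ finite, then
$$u(t)=e^{tD}\Pi u(0)+\int_0^te^{(t-s)D}\Pi f(s)\,ds-\int_t^\infty e^{(t-s)D}(I-\Pi)f(s)\,ds .$$
It follows that
$$\|u\|_\mu\le C\big(|\Pi u(0)|+\|f\|_\mu\big),\tag{B.1}$$
with $C$ independent of $\rho$.

Take $x,\tilde x\in F$ with limits $\zeta,\tilde\zeta$, and put $u=X(\cdot,x)-\zeta$ and $\tilde u=X(\cdot,\tilde x)-\tilde\zeta$. Then $\dot u=Du+f$ with $f=b(\zeta+u)-b(\zeta)-Du$, and likewise for $\tilde u$. Since $b$ is $C^2$,
$$|\tilde f|\le C\rho|\tilde u|,\qquad|f-\tilde f|\le C\rho|u-\tilde u|+C|\zeta-\tilde\zeta|\,|\tilde u|.$$
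For small $\rho$, (B.1) gives first $\|\tilde u\|_\mu\le C$, and then
$$\|u-\tilde u\|_\mu\le C\big(|\Pi u(0)-\Pi\tilde u(0)|+|\zeta-\tilde\zeta|\big).$$
Thus $x=\zeta+u(0)$ is a Lipschitz function of $(\zeta,\Pi u(0))$. So $F$ is a Lipschitz image of a subset of $M\times\mathbb R^d$. That set is null in $\mathbb R^{2d}$, and hence so is $F$. ∎

## Appendix C. Derivation of Theorem 5

Along (6.1), $\dot H=-p\cdot\Gamma p\le0$ and $d\gamma/2\le\operatorname{tr}\Gamma\le d\gamma$. Hence $\tau^-$ is again finite almost everywhere. If $\tau^E$ is finite, the numerator of (2.2) is at most $2J(\tau^E)/(d\gamma)$ and the denominator is at least $J(\tau^-)/(d\gamma)$. Therefore
$$W_E\le2\exp\Big(-\int_{\tau^-}^{\tau^E}\operatorname{tr}\Gamma\,dt\Big).\tag{C.1}$$

The bounds (A.1) hold for (6.1). Derivatives of $\Gamma$ do not enter $B_\zeta$, because $p=0$ on $K$. Its blocks are
$$\begin{pmatrix}0&-1\\h&\gamma\end{pmatrix}\quad\text{with }h\ge\omega_+^2>\gamma^2/4,\qquad\text{and}\qquad\begin{pmatrix}0&-1\\0&\gamma/2\end{pmatrix}.$$
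The exponentials of both are $O(e^{\gamma s/2})$. For the first this follows from (A.2), and the second has the distinct eigenvalues $0$ and $\gamma/2$. Lemma 8 thus applies with $\kappa=\gamma/2$.

For small $E$, the ascent from $X(\tau^E)$ stays close to one component of $K$ for a time $S=\gamma^{-1}\log(1/E)+O(1)$. Let $k$ be the codimension of the corresponding component of $M$. If $\delta$ is small, then during this time
$$\operatorname{tr}\Gamma=\gamma k+\tfrac12\gamma(d-k)=\tfrac12\gamma(d+k).$$
By (C.1), $W_E\le CE^{(d+k)/2}$. Near this component $U\le C\operatorname{dist}(\cdot,M)^2$, so $v(E)\ge cE^{k/2}$ and $V(E)\ge cE^{(d+k)/2}$. This proves $W_E\le C\langle W_E\rangle$ for small $E$. For the remaining $E$, use $W_E\le1$. ∎

## Appendix D. Derivation of Theorem 6

**Normal form.** Let $-w_1,\dots,-w_n$ be the real parts of the eigenvalues of $Db(0)$. They are all negative, so there are finitely many resonances and the Poincaré–Dulac normal form of $b$ is polynomial. By the Sternberg–Chen theorem [19], $C^\infty$ vector fields that are formally conjugate at a hyperbolic equilibrium are $C^\infty$ conjugate near it. Hence there are $C^\infty$ coordinates $y$ in which
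$$b=-\sum_iw_iy_i\,\partial_{y_i}+b_0 .$$
Here the $i$th component of $b_0$ is a weighted homogeneous polynomial of degree $w_i$, and $Db_0(0)$ has purely imaginary spectrum.

The two terms commute, so
$$X(t,y)=\operatorname{diag}(e^{-w_it})\,\psi_t(y),$$
where $\psi_t$ is the flow of $b_0$. Under $b_0$, the variables of a given weight solve a linear system with imaginary spectrum, forced by polynomials in the variables of smaller weight. By induction on the weight, $\psi_t$ is a polynomial map of bounded degree whose coefficients are $O((1+|t|)^C)$ for $t\in\mathbb R$. The divergence of $b_0$ has weighted degree zero, so it equals $\operatorname{tr}Db_0(0)=0$.

Choose a coordinate ball $O$ around $0$ whose forward orbits stay in a compact part of the chart. The flow carries $\Omega$ into $O$ in a fixed time $t_0$, and the image of the uniform law has bounded density. The change of coordinates has Jacobian bounded above and below. Consequently
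$$J(t,x)\asymp e^{-|w|t}\qquad\text{uniformly for }t\ge0,\ x\in\Omega.\tag{D.1}$$
The denominator of (2.2) is therefore bounded below. It is finite for $x\ne0$, because $X(t,\Omega)$ shrinks to the origin and so $\tau^-(x)$ is finite.

Put $\nu=\nu(H)$, which is finite since $H$ is analytic and nonzero. Let $P$ be the part of degree $\nu$ of the Taylor series of $H$, and set $\Lambda_b=|w|/\nu$. Taylor's theorem and the polynomial bound on $\psi_t$ give $c_1>0$ such that
$$H(X(t,y))=e^{-\nu t}\big(P(\psi_ty)+O(e^{-c_1t})\big)\qquad\text{uniformly for }y\in O.\tag{D.2}$$

**Lower bound on $W_E$.** By (D.2), $H(X(t))\le e^{-(\nu-o(1))t}$. So $\tau^E\le(\nu^{-1}+o(1))\log(1/E)$, and (D.1) gives $W_E(x)\ge E^{\Lambda_b+o(1)}$ for every $x\ne0$.

**Upper bound on $W_E$.** Let $\|f\|$ be the largest modulus of a coefficient of the polynomial $f$. If $f\neq0$ has degree at most $j$, the sublevel set inequality [20] gives
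$$\big|\{y\in O:|f(y)|\le s\|f\|\}\big|\le Cs^{1/j},$$
with $C$ depending only on $O$ and $j$.

The polynomials $P\circ\psi_t$ have bounded degree. Since $P=(P\circ\psi_t)\circ\psi_{-t}$, they satisfy $\|P\circ\psi_t\|\ge c(1+t)^{-C}$. For $0<\varepsilon'<c_1$, (D.2) therefore gives
$$\big|\{y\in O:H(X(t,y))\le e^{-(\nu+\varepsilon')t}\}\big|\le Ce^{-ct},$$
with constants depending on $\varepsilon'$.

Choose $t$ with $e^{-(\nu+\varepsilon')t}=E$. Since $H$ is nonincreasing along trajectories, $\tau^E\ge t_0+t$ outside an event of probability at most $CE^c$. On the complement of that event, (D.1) gives $W_E\le CE^{|w|/(\nu+\varepsilon')}$. Taking $\varepsilon'$ small proves (7.1). The Borel–Cantelli lemma along $E=2^{-i}$, together with the monotonicity of $W_E$ in $E$, gives $W_E\le E^{\Lambda_b-o(1)}$ almost surely. This proves (i).

**Proof of (ii).** Now $b_0=0$, the cube is forward invariant, and (D.1)–(D.2) hold with $\psi_t$ the identity. Since $H\ge0$, the nonzero polynomial $P$ is positive almost everywhere. If $P(y)>0$, then $H(X(t,y))\asymp e^{-\nu t}$ for all $t\ge\tau^-$, with constants depending on $y$. The set of times spent in $\Omega_E$ then lies between two half-lines that start at $\nu^{-1}\log(1/E)+O(1)$. Hence $W_E(y)\asymp E^{|w|/\nu}$. ∎

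## Appendix E. The example of Corollary 7

**The volume.** Since $q\cdot\nabla U=4Q^2+6|q|^6$, the origin is the only critical point. On the sphere of radius $r$, the fraction of points with $|Q|<s$ is of order $\min\{1,s/r^2\}$. Hence
$$v(E)\asymp\int_0^{E^{1/6}}r^2\min\{1,\sqrt E/r^2\}\,dr\asymp E^{2/3},\qquad V(E)\asymp E^{k/2+2/3}.$$

**The Newton ratios.** Take any smooth coordinates $y$ on $\mathbb R^{3+k}$ and positive weights, scaled so that $\nu(H)=1$. The function $H$ is a sum of real squares that include $Q^2$ and each $p_j^2/2$. The lowest-degree parts of real squares cannot cancel, so $\nu(Q)\ge\frac12$ and $\nu(p_j)\ge\frac12$. With derivatives taken in $y$ at the origin,
$$\partial_ip_j\ne0\ \Rightarrow\ w_i\ge\tfrac12,\qquad\partial_i\partial_lQ\ne0\ \Rightarrow\ w_i+w_l\ge\tfrac12.\tag{E.1}$$

The differential $Dp$ is onto. Also $\nabla Q(0)=0$, and the Hessian of $Q$ is nondegenerate on $\ker Dp$. These properties do not depend on the coordinates, so the matrix
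$$\begin{pmatrix}\nabla^2Q&Dp^{T}\\Dp&0\end{pmatrix}$$
is invertible.

Pick a nonzero term in the expansion of its determinant. It contains $k$ entries of $Dp$, $k$ entries of $Dp^T$, and three entries of $\nabla^2Q$. Each coordinate index occurs once as a row and once as a column. Summing (E.1) over these entries gives
$$2|w|\ge\frac k2+\frac k2+\frac32 .$$
Every Newton ratio is thus at least $k/2+3/4$, and Theorem 6 gives Corollary 7. ∎

**The Lipschitz field.** The field (7.2) is homogeneous of degree one and smooth away from $0$, hence Lipschitz. Put $u=Q/|q|^2\in[-1,1]$. Using $|\nabla Q|^2=4|q|^2$ and $\Delta Q=2$, we find
$$\dot Q=-\frac Q2,\qquad\frac{d}{dt}|q|^2=-\Big(\frac13+\frac{u^2}6\Big)|q|^2,$$
$$\dot u=-\frac{u(1-u^2)}6,\qquad\nabla\cdot b=-\frac23-\frac u{12}+\frac{u^2}6 .$$
In particular $\dot U\le-U$. Almost every trajectory starts with $|u|<1$, and then $u\to0$ exponentially. Along such a trajectory $U\asymp e^{-t}$ and $J\asymp e^{-2t/3}$. Therefore $W_E\asymp E^{2/3}$, with constants depending on the trajectory. ∎
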